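# A regularized primal-dual path-following method with uniformly conditioned Newton systems and $O((\sqrt n+\kappa)\log(1/\epsilon))$ conjugate gradient iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadratic regularization makes the Newton systems of an interior-point method easier to solve iteratively, at the risk of more Newton steps. We show that a large, nonvanishing regularization is compatible with the usual iteration bound. For any linear program with $n$ variables that has an optimal solution, our method reaches accuracy $\epsilon$ in $O(\sqrt n\log(1/\epsilon))$ Newton steps, and all its normal equations have condition number at most $1+\kappa^2/n$. In exact arithmetic, and with only diagonal scaling, it needs $O((\sqrt n+\kappa)\log(1/\epsilon))$ conjugate gradient iterations in total. Here $\kappa$ is a local error-bound condition number of the kind that governs restarted first-order methods, and it need not be known. The logarithms also contain the scale of the problem and of the starting point. The term $\kappa\log(1/\epsilon)$ is unavoidable for deterministic matrix-free methods in high dimension. The iterates converge to a strictly complementary solution. Analogous results hold for solvable convex quadratic and monotone linear complementarity problems.

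*Key words:* interior-point methods, regularizations, conjugate gradients, matrix-free methods, complexity, strict complementarity

## 1. Introduction

We study the linear program

$$
\min\ c^Tx\quad\text{s. to}\quad Ax=b,\quad x\ge0, \tag{1}
$$

with $A\in\mathbb R^{m\times n}$. It is assumed to have an optimal solution, but it may be degenerate or rank deficient, and it need not have interior points.

When (1) is very large, the Newton systems of an interior-point method are solved by conjugate gradients (CG), and two kinds of quadratic terms have been used to make them easier. The first is a proximal term centered at the current iterate [1, 9, 10, 20]. The second has a fixed center. Castro and Cuesta [5] added $\frac\mu2x^TQx$ to the barrier problem in order to improve the block-angular preconditioner of [4]. In [6] they studied the resulting central path and its strictly complementary limit. Their term disappears as the barrier parameter $\mu$ tends to zero, and the same is true in the polynomial method of [17].

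We use both kinds. Given an *anchor* $(\bar x,\bar y)$ and a weight $\sigma>0$, our regularized KKT conditions are

$$
\begin{aligned}
Ax+\sigma(y-\bar y)&=b,\\
A^Ty-\sigma(x-\bar x)+z&=c,\\
XZe&=\mu e,\qquad (x,z)>0,
\end{aligned}\tag{2}
$$

where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$. For $\bar x=0$ the second equation is that of [6] with $\mu Q=\sigma I$. Newton steps for (2) are computed with an additional proximal term of weight $\rho$, so the matrix of the normal equations is

$$
N=A\Theta A^T+(\sigma+\rho)I,\qquad \Theta=\big(X^{-1}Z+(\sigma+\rho)I\big)^{-1}. \tag{3}
$$

The cost of such a method is the total number of CG iterations. Let $H$ bound the ratio between the distance to the primal-dual optimal set and the KKT residual, on a ball around a solution (see (14)), and let $\kappa=\|A\|H$. Restarted first-order methods need $O(\kappa\log(1/\epsilon))$ products with $A$ and $A^T$, for a constant of this type [2].

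To our knowledge, no comparable bound has been proved for a path-following Newton method. Inexact directions preserve the $O(\sqrt n\log(1/\epsilon))$ iteration bound [11], but this does not bound their cost. The preconditioners of [7, 12] require sketches or factorizations. The method of [14] replaces Newton steps by a splitting scheme. Closest to our work are [8], which nests an interior-point method in the proximal point method [19], and [15], which combines path following with extragradient updates of the anchor. The direct estimate for such a scheme takes $\sigma\approx1/H$ and $\rho=0$. It gives about $\sqrt n$ Newton steps per digit and $\kappa$ CG iterations per step, hence the product $\sqrt n\,\kappa$.

This paper replaces that product by the sum $\sqrt n+\kappa$. We show that $\rho$ can be of order $\sqrt n\,\sigma$ without changing the order of the number of Newton steps. The key is an energy inequality: whenever the barrier forces a shortened step, the squared residual of (2) drops by a fixed amount. In exact arithmetic, and leaving the scale of the problem inside the logarithms, the resulting method has the following properties.

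- It takes $O(\sqrt n\log(1/\epsilon))$ Newton steps from an infeasible start, whatever the value of $\kappa$.
- Every matrix (3) in the infinite run has condition number at most $1+\kappa^2/n$.
- It takes $O((\sqrt n+\kappa)\log(1/\epsilon))$ CG iterations in total. If $A$ has $k$ outlying singular values, $\|A\|$ can be replaced in $\kappa$ by the next one, at the price of a factor $O(k+1)$ in the term $\sqrt n$.
- Its iterates converge to a strictly complementary solution.

The constant $H$ depends on $A$, $b$, $c$ and the starting point, and it can be very large. The method does not use it.

Section 2 describes the regularized central path, and Section 3 analyzes the Newton steps. Section 4 proves the complexity bounds and compares them with a lower bound. Section 5 proves convergence.

## 2. Existence, uniqueness and accuracy of the regularized central path

It is convenient to work with the monotone complementarity problem

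$$
Mu+q=Ez,\qquad x\ge0,\quad z\ge0,\quad x^Tz=0. \tag{4}
$$

Here $u=(x,y)\in\mathbb R^{n}\times\mathbb R^m$, $Ez=(z,0)$, and $d^TMd\ge0$ for all $d$. The optimality conditions of (1), with a convex term $\frac12x^TCx$ added to the objective, correspond to

$$
M=\begin{pmatrix}C&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.
$$

Norms are Euclidean or spectral, so $\|M\|=\|A\|$ when $C=0$. We also write $\|d\|_P^2=d^TPd$. The set $\mathcal S$ of vectors $u$ that solve (4) is assumed to be nonempty.

Let $\mathcal T(u)=\{Mu+q-Ez: z\ge0,\ x^Tz=0\}$ if $x\ge0$, and $\mathcal T(u)=\emptyset$ otherwise. This operator is maximal monotone, and $\mathcal S=\mathcal T^{-1}(0)$. For a point $(u,z)$, an anchor $a$ and $\sigma>0$, define the residuals

$$
v=Mu+q-Ez,\qquad p=v+\sigma(u-a).
$$

Conditions (2) become $p=0$, $XZe=\mu e$, $(x,z)>0$. They have exactly one solution for each $\mu>0$, by Minty's theorem [3, Chapter II] applied to the maximal monotone operator $u\mapsto Mu+q-\mu EX^{-1}e$ on $\{x>0\}$.

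Likewise, there is a unique *proximal point* $\hat u=\hat u(a,\sigma)$ such that

$$
\hat v=\sigma(a-\hat u)\in\mathcal T(\hat u).
$$

Put $\varphi(a,\sigma)=\|\hat v\|$. We recall standard facts on resolvents and Yosida approximations [3, Chapter II].

**Lemma 1.**

1. *For $u'\in\mathcal S$, we have $\|\hat u-u'\|\le\|a-u'\|$ and $\varphi(a,\sigma)\le\sigma\|a-u'\|$.*
2. *$|\varphi(a,\sigma)-\varphi(a',\sigma)|\le\sigma\|a-a'\|$.*
3. *$\varphi(a,\sigma)$ is nondecreasing in $\sigma$, and it is at most $\|w\|$ for every $w\in\mathcal T(a)$.*

We call $(u,z)$ an *$\epsilon$-center for $(a,\sigma)$* if

$$
(x,z)>0,\qquad \|p\|\le2\epsilon,\qquad \sigma x^Tz\le2\epsilon^2 .
$$

The next lemma compares such a point with the proximal point. Its last assertion is the extragradient argument of Solodov and Svaiter [21].

**Lemma 2.** *Every point with $(x,z)\ge0$ satisfies*

$$
\|v-\hat v\|^2+\sigma^2\|u-\hat u\|^2\le\|p\|^2+2\sigma x^Tz. \tag{5}
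$$

*In particular, an $\epsilon$-center has $\|v-\hat v\|\le3\epsilon$ and $\sigma\|u-\hat u\|\le3\epsilon$. If it also has $\|v\|\ge5\epsilon$, then $a^+=a-v/\sigma$ satisfies $\|a^+-u'\|\le\|a-u'\|$ for all $u'\in\mathcal S$.*

*Proof.* Let $v'=Mu'+q-Ez'\in\mathcal T(u')$. Monotonicity of $M$ gives

$$
(v-v')^T(u-u')\ \ge\ -(z-z')^T(x-x')\ =\ z^Tx'+x^Tz'-x^Tz\ \ge\ -x^Tz. \tag{6}
$$

To get (5), square the identity $p=(v-\hat v)+\sigma(u-\hat u)$ and apply (6).

For $u'\in\mathcal S$ we have $\sigma(a^+-u')=\sigma(u-u')-p$ and $\sigma(a-u')=\sigma(a^+-u')+v$. Using (6) with $v'=0$,

$$
\sigma^2\big(\|a-u'\|^2-\|a^+-u'\|^2\big)=\|v\|^2+2\sigma v^T(u-u')-2v^Tp\ \ge\ \|v\|^2-4\epsilon^2-4\epsilon\|v\|.
$$

This is nonnegative when $\|v\|\ge5\epsilon$. $\square$

## 3. Newton steps toward the regularized central path

Fix $a$, $\sigma$ and a number $\lambda\ge20\sqrt n$. Set

$$
\rho=\lambda\sigma,\qquad \beta=\sqrt n/\lambda\le1/20,\qquad \tau=\beta\sqrt\mu .
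$$

Suppose that the current point satisfies

$$
(x,z)>0,\qquad\|XZe-\mu e\|\le\beta\mu. \tag{7}
$$

The regularized Newton equations, with a damping factor $\theta$ on the residual, are

$$
\big(M+(\sigma+\rho)I\big)\Delta u-E\Delta z=-\theta p,\qquad Z\Delta x+X\Delta z=\mu e-XZe .
$$

Let $D=X^{-1}Z$, $g=\mu X^{-1}e-z$ and $P=(\sigma+\rho)I+EDE^T$. The matrix $P$ is diagonal. Eliminating $\Delta z$ gives

$$
(M+P)\Delta u=Eg-\theta p. \tag{8}
$$

Scaling (8) by $P^{-1/2}$ on both sides produces the matrix

$$
W=I+P^{-1/2}MP^{-1/2}.
$$

Since $w^TWw\ge\|w\|^2$, all singular values of $W$ are at least 1. Equivalently,

$$
\|(M+P)^{-1}f\|_P\le\|f\|_{P^{-1}}\quad\text{for all } f. \tag{9}
$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $M$. By Weyl's inequality, at most $k$ singular values of $W$ exceed $1+s_{k+1}/\rho$.

We solve the scaled system by CG on its normal equations, whose matrix is $W^TW$. An iteration costs one product with each of $M$ and $M^T$, plus $O(n+m)$ operations. For problem (1), $W^TW$ is block diagonal. One block is $N/(\sigma+\rho)$, and the two blocks have the same eigenvalues other than 1.

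A **Newton step** is defined as follows.

1. For $i=0,1$, run CG on (8) with $\theta=i$, starting from $\Delta u=-iP^{-1}p$. Stop at the first iterate $d^i$ such that
$$(M+P)d^i=Eg-ip+P\zeta^i\quad\text{with}\quad\|\zeta^i\|_P\le\tau/8 .$$
2. Let $\theta$ be the largest number in $[0,1]$ for which $d=(1-\theta)d^0+\theta d^1$ satisfies $r:=\|D^{1/2}E^Td\|\le2\tau$. Put $\zeta=(1-\theta)\zeta^0+\theta\zeta^1$.
3. Set $u^+=u+d$ and $z^+=z+\Delta z$, where $\Delta z=g-DE^T(d-\zeta)$.

The step is well defined. Indeed, (7) gives

$$
\|Eg\|_{P^{-1}}\le\|D^{-1/2}g\|\le\tau/\sqrt{1-\beta}\le1.03\,\tau,
$$

so $\|d^0\|_P\le1.2\,\tau$ by (9). Hence $\theta>0$, and $r=2\tau$ whenever $\theta<1$. Only the barrier part $D$ of $P$ limits the step, so $\|d\|_P$ may be much larger than $\tau$.

**Lemma 3.** *Let $p^+$ be the residual after a Newton step. Put $\Phi=\|p\|^2/\rho$, $\Phi^+=\|p^+\|^2/\rho$ and $G=\max\{0,\Phi-\Phi^+\}/\tau^2$.*

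1. *$(x^+,z^+)>0$ and $\|X^+Z^+e-\mu e\|\le\beta\mu/2$.*
2. *If $\theta<1$, then $\Phi-\Phi^+\ge2\tau^2/\theta$. If $\theta=1$, then $\Phi-\Phi^+\ge\Phi^+/\lambda-2\tau^2$.*
3. *Each of the two CG runs starts within $4(1+G)^2\tau$ of its exact solution, in the norm $\|\cdot\|_P$.*

*Proof.* Write $\Delta x=E^Td$. We have

$$
D^{1/2}\Delta x+D^{-1/2}\Delta z=f,\qquad f:=D^{-1/2}g+D^{1/2}E^T\zeta,\qquad\|f\|\le1.2\,\tau. \tag{10}
$$

Property 1 is the usual short-step estimate [22]. The definition of $\Delta z$ gives

$$
X^+Z^+e-\mu e=ZE^T\zeta+\operatorname{diag}(\Delta x)\Delta z .
$$

The first term has norm at most $\sqrt{1.05\mu}\,\tau/8\le0.13\beta\mu$. By (10), the second has norm at most $r(r+\|f\|)\le6.4\tau^2\le0.32\beta\mu$. Moreover, $\|X^{-1}\Delta x\|\le r/\sqrt{0.95\mu}<1$, so $x^+>0$. All products $x_i^+z_i^+$ are positive, so $z^+>0$.

For property 2, let $\delta=p^+-p$ and $\xi=(\sigma+\rho)\zeta$. Then $\|\xi\|^2\le(\sigma+\rho)\tau^2/64\le\rho\tau^2/60$. The equation $(M+P)d=Eg-\theta p+P\zeta$ can be written as

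$$
\delta=(M+\sigma I)d-E\Delta z=\xi-\theta p-\rho d. \tag{11}
$$

By (10), $-\Delta x^T\Delta z=r^2-f^TD^{1/2}\Delta x\ge(r^2-\|f\|^2)/2$. The first expression in (11) and monotonicity therefore give

$$
2\delta^Td\ \ge\ 2\sigma\|d\|^2+r^2-1.44\,\tau^2 .
$$

The second expression, together with $\|p\|^2-\|p^+\|^2=-2\delta^Tp-\|\delta\|^2$, gives

$$
\theta\big(\|p\|^2-\|p^+\|^2\big)=2\rho\,\delta^Td+(2-\theta)\|\delta\|^2-2\delta^T\xi\ \ge\ 2\rho\,\delta^Td+\|\delta-\xi\|^2-\|\xi\|^2 .
$$

Combining them, we obtain the energy inequality

$$
\theta(\Phi-\Phi^+)\ \ge\ \frac{\|\theta p+\rho d\|^2}{\rho}+2\sigma\|d\|^2+r^2-1.5\,\tau^2. \tag{12}
$$

If $\theta<1$, then $r^2=4\tau^2$ and the claim follows. If $\theta=1$, then $p^+=\xi-\rho d$, so $\Phi^+\le2\rho\|d\|^2+\tau^2/30$. Thus $2\sigma\|d\|^2\ge(\Phi^+-\tau^2/30)/\lambda$, and the claim follows again from (12).

For property 3, the first run starts at 0, and its solution has norm at most $1.03\,\tau$ by (9). The second run starts at $\bar d=-P^{-1}p$. We have

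$$
P(d-\theta\bar d)=(\theta p+\rho d)+\sigma d+ED\Delta x .
$$

The $P^{-1}$-norms of the three terms are at most $\|\theta p+\rho d\|/\sqrt\rho$, $\sqrt\sigma\|d\|$ and $r$. Hence (12) yields

$$
\|d-\theta\bar d\|_P^2\le3(G+1.5)\tau^2 .
$$

Now $\theta(d^1-\bar d)=(d-\theta\bar d)-(1-\theta)d^0$, and $1/\theta\le1+G$ by property 2. By (9), the exact solution is within $\tau/8$ of $d^1$. Its distance from $\bar d$ is therefore at most

$$
\tau/8+(1+G)\big(\sqrt{3G+4.5}+1.2\big)\tau\ \le\ 4(1+G)^2\tau.\qquad\square
$$

The next estimate combines classical polynomial bounds for CG. It bounds the final residual by the initial *error*, which saves a logarithmic factor.

**Lemma 4.** *Suppose that all singular values of $W$ are at least 1, and that at most $k$ of them exceed $K\ge1$. Let $Ww^*=f$. After $k+j\lceil K\rceil$ iterations on $W^TWw=W^Tf$ from $w^0$, where $j\ge1$, CG has $\|Ww-f\|\le2^{-j}\|w^0-w^*\|$.*

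*Proof.* CG minimizes $\|Ww-f\|$ over its affine Krylov space. So the residual is at most $\|w^0-w^*\|\max_t t|\pi(t^2)|$, where $t$ runs over the singular values and $\pi$ is any polynomial with $\pi(0)=1$ and degree at most the number of iterations.

Let $l=\lceil K\rceil$. Using the Chebyshev polynomial $T_{2l+1}$, define

$$
\psi(t^2)=(-1)^l\frac{K}{(2l+1)t}\,T_{2l+1}(t/K).
$$

Then $\psi$ has degree $l$, $\psi(0)=1$, and $|\psi(t^2)|\le t|\psi(t^2)|\le1/2$ on $[1,K]$. Take $\pi(t^2)=\psi(t^2)^j\prod_i(1-t^2/t_i^2)$, where the $t_i$ are the singular values above $K$. $\square$

The procedure $\mathrm{Center}(a,\sigma,\epsilon,\lambda)$ acts on the current $(u,z,\mu)$. With $\bar\mu=\epsilon^2/(n\sigma)$ and $\gamma=1/(3\lambda)$, it repeats the following operations.

- Take a Newton step.
- Return if $\mu=\bar\mu$ and $\|p\|\le2\epsilon$.
- Otherwise, replace $\mu$ by the point of $[\mu/(1+\gamma),(1+\gamma)\mu]$ nearest to $\bar\mu$.

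In this section and the next, the constants in $O(\cdot)$ are absolute.

**Proposition 1.** *Suppose that on entry (7) holds, $1/4\le\mu/\bar\mu\le4$, and $\|p\|\le B\epsilon$ with $B\ge1$. Then $\mathrm{Center}$ returns an $\epsilon$-center with $\|XZe-\mu e\|\le\beta\mu/2$, and all its iterates have $\|p\|=O(B\epsilon)$. It takes $O(B^2\lambda)$ Newton steps. For every $0\le k<n+m$, its total number of CG iterations is*

$$
O\Big(B^2\big((k+1)\lambda+s_{k+1}/\sigma\big)\Big). \tag{13}
$$

*Proof.* By property 1 of Lemma 3, after a step and an update of $\mu$ we have

$$
\|XZe/\mu-e\|\le(1+\gamma)\beta/2+\gamma\sqrt n\le\beta .
$$

So (7) is maintained. It implies $x^Tz\le2n\mu$, and hence the returned point has the stated properties.

Let $\bar\tau^2=\beta^2\bar\mu=\epsilon^2/(\lambda\rho)$. Throughout the call, $\bar\tau^2/4\le\tau^2\le4\bar\tau^2$. Initially $\Phi\le B^2\lambda\bar\tau^2$. By property 2, no step raises $\Phi$ by more than $8\bar\tau^2$. The value $\bar\mu$ is reached after $O(\lambda)$ steps, and at that time $\Phi=O(B^2\lambda\bar\tau^2)$.

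Every later step except the last has $\Phi^+>4\epsilon^2/\rho=4\lambda\bar\tau^2$. By property 2, it lowers $\Phi$ by at least $2\bar\tau^2$, whether or not it is damped. This proves the bounds on $\|p\|$ and on the number of steps.

The total decrease of $\Phi$ is at most its initial value plus its total increase. Therefore $\sum G=O(B^2\lambda)$. Let $K=1+s_{k+1}/\rho$. By Lemma 4 and property 3, one step takes $O(k+K(1+G))$ CG iterations. Summing, and using $\lambda K=\lambda+s_{k+1}/\sigma$, gives (13). $\square$

A small example illustrates the roles of the two regularizations. Ignore the barrier, and let $M$ be a $2\times2$ skew-symmetric matrix of norm $\alpha$. A full step multiplies $\|p\|$ by $\rho/\sqrt{(\rho+\sigma)^2+\alpha^2}$. For $\rho=\lambda\alpha$, this factor is about $1-1/(2\lambda^2)$ if $\sigma=0$, but about $1-1/\lambda$ if $\sigma=\alpha$. The proximal term provides the conditioning, and the term with a fixed center provides the speed.

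## 4. Complexity of the regularized path-following method

Choose any $u^0=(x^0,y^0)$ with $x^0>0$ and any $\mu_0>0$. Let $z^0=\mu_0(X^0)^{-1}e$, and let $v^0$ be the residual of this point. Choose $\lambda\ge20\sqrt n$ and a positive

$$
\sigma_0\ge\max\big\{\|M\|,\ \|v^0\|^2/(n\mu_0)\big\},
$$

and put $\epsilon_0=\sqrt{n\sigma_0\mu_0}$. A crude overestimate of $\sigma_0$ only affects logarithms.

**Algorithm.** Start from $(u^0,z^0,\mu_0)$ with $a=u^0$, $\sigma=\sigma_0$ and $h=2$. Stage $j=1,2,\dots$ uses $\epsilon=\epsilon_j=2^{-j}\epsilon_0$ and has four steps.

1. Call $\mathrm{Center}(a,\sigma,\epsilon,\lambda)$.
2. If $\|v\|>10\epsilon$, set $a\leftarrow a-v/\sigma$ and call $\mathrm{Center}(a,\sigma,\epsilon,\lambda)$.
3. While $\|v\|>10\epsilon$, set $\sigma\leftarrow\sigma/2$ and call $\mathrm{Center}(a,\sigma,\epsilon,\lambda)$.
4. This step is executed only if $j\ge4^h$ and the last $4^h$ stages, including the present one, contain no halving of $\sigma$ and no earlier execution of step 4. In that case, call $\mathrm{Center}(a,2^{-i}\sigma,2^{-i/2}\epsilon,2^i\lambda)$ for $i=1,\dots,h$. Then set $a\leftarrow u+v/\sigma$ and $h\leftarrow h+1$.

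Step 4 is needed only for the complementarity of the limit. Its calls all use the same $\rho=\lambda\sigma$ and leave $\mu$ unchanged.

Let $u^*$ be the point of $\mathcal S$ nearest to $u^0$, and let

$$
R=\max\{\|u^0-u^*\|,\ \epsilon_0/\sigma_0\}.
$$

Let $H\ge1/\sigma_0$ be any constant such that

$$
\operatorname{dist}(u,\mathcal S)\le H\|w\|\qquad\text{whenever } w\in\mathcal T(u)\text{ and }\|u-u^*\|\le2R, \tag{14}
$$

and put $\kappa=\|M\|H$. The requirement $H\ge1/\sigma_0$ adds at most 1 to $\kappa$.

Such a constant always exists. The graph of $\mathcal T$ is a finite union of polyhedra, so by Robinson's theorem [18] there are $H_0,\eta>0$ with $\operatorname{dist}(u,\mathcal S)\le H_0\|w\|$ whenever $w\in\mathcal T(u)$ and $\|w\|\le\eta$. Any $H\ge\max\{H_0,2R/\eta\}$ then satisfies (14).

The normalized duality gap of [2] is at most $\|w\|$ for $w\in\mathcal T(u)$. Thus, if (1) is $\alpha$-sharp on this ball in the sense of [2], inequality (14) holds with $H=1/\alpha$.

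**Lemma 5.** *Every stage is finite, and the following properties hold.*

1. *At the end of stage $j$, and initially for $j=0$, the current point is an $\epsilon_j$-center for $(a,\sigma)$, with $\mu=\epsilon_j^2/(n\sigma)$ and $\|v\|\le16\epsilon_j$.*
2. *Every call in stage $j$ satisfies the hypotheses of Proposition 1, with $\|p\|\le43\epsilon_j$ on entry.*
3. *Throughout stage $j$, $\|a-u^*\|\le2R$ and $1/\sigma\le\min\{R/\epsilon_j,\ 19H\}$.*

*Proof.* Properties 1 and 3 hold initially. We argue by induction along the run, and write $\epsilon=\epsilon_j$.

Each call returns a point satisfying (7) with half its own $\beta$, and the next call has a $\lambda$ at most twice as large. So (7) holds on every entry. The ratio $\mu/\bar\mu$ on entry is $4$, $1$, $1/2$ and $1$ in steps 1, 2, 3 and 4, respectively. It remains to follow $p$, $v$, $a$ and $\sigma$.

*Step 1.* On entry, $\|p\|\le4\epsilon$. Let $\tilde\sigma$ be the value of $\sigma$ in this step, let $\tilde u=\hat u(a,\tilde\sigma)$, and let $\tilde v=\tilde\sigma(a-\tilde u)$. Property 1 and Lemma 2 give $\|\tilde v\|\le19\epsilon_{j-1}=38\epsilon$. Hence $\|v\|\le41\epsilon$ after the call. By Lemma 1, $\|\tilde u-u^*\|\le2R$, so (14) gives

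$$
\operatorname{dist}(\tilde u,\mathcal S)\le\min\{2R,\ 38H\epsilon\}. \tag{15}
$$

*Steps 2 and 3.* A halving can occur only after step 2 has moved the anchor. This move changes $p$ into $p+v$, of norm at most $43\epsilon$. By Lemma 2, it does not increase $\|a-u^*\|$.

The new anchor satisfies $\|a-\tilde u\|=\|\tilde v-v\|/\tilde\sigma\le3\epsilon/\tilde\sigma$. For $\sigma\le\tilde\sigma$, Lemma 1 thus gives $\varphi(a,\sigma)\le\varphi(\tilde u,\sigma)+3\epsilon$. By Lemmas 1 and 2, every call in these two steps ends with

$$
\|v\|\le\min\{38\epsilon,\ \sigma\operatorname{dist}(\tilde u,\mathcal S)\}+6\epsilon. \tag{16}
$$

A halving changes $p$ into $(p+v)/2$, of norm at most $23\epsilon$. By (16), it occurs only if $\sigma\operatorname{dist}(\tilde u,\mathcal S)>4\epsilon$. By (15), the halved value then satisfies $1/\sigma<\min\{R/\epsilon,19H\}$. In particular, the loop ends, and it ends with $\|v\|\le10\epsilon$.

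*Step 4.* On entry, $\varphi(a,\sigma)\le13\epsilon$. By Lemma 1, the same bound holds for all smaller weights. Hence each call ends with $\|v\|\le16\epsilon$ and $\|p\|\le2\epsilon$. Since the weight is halved between calls, each begins with $\|p\|\le9\epsilon$. The final choice of $a$ makes $p=0$ for the weight $\sigma$, so property 1 holds.

Apply Lemmas 1 and 2 to the last call. They show that the change of anchor increases $\|a-u^*\|$ by at most

$$
\|v\|/\sigma+\|u-\hat u(a,2^{-h}\sigma)\|\le(16+3\cdot2^{h/2})\,\epsilon/\sigma .
$$

As $\sigma$ has been constant for $4^h$ stages, property 3 gives $\epsilon/\sigma\le2^{-4^h}R$. Each value of $h$ is used once, and $\sum_{h\ge2}(16+3\cdot2^{h/2})2^{-4^h}<1$. So these increases total less than $R$, and $\|a-u^*\|\le2R$. $\square$

We can now prove the main result.

**Theorem 1.** *Let problem (4) be monotone and solvable, and run the algorithm in exact arithmetic with any $\lambda\ge20\sqrt n$. Let $J\ge1$, $\epsilon=\epsilon_J$ and $\Lambda=\log_2(\sigma_0R/\epsilon)$, so that $\Lambda\ge J$.*

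1. *At the end of stage $J$, we have $(x,z)>0$ and*
$$\|Mu+q-Ez\|\le16\epsilon,\qquad x^Tz\le\min\{2R\epsilon,\ 38H\epsilon^2\},\qquad\operatorname{dist}(u,\mathcal S)\le76H\epsilon .$$
2. *The first $J$ stages take $O(\lambda\Lambda)$ Newton steps.*
3. *In every Newton step of the infinite run, $\rho\ge\lambda/(19H)$, and $W$ has condition number at most $1+19\kappa/\lambda$.*
4. *For every $0\le k<n+m$, the total number of CG iterations in the first $J$ stages is*
$$O\big((k+1)\lambda\Lambda+s_{k+1}\min\{HJ,\ R/\epsilon\}\big).$$
*In particular, it is $O(\lambda\Lambda+\kappa J)$.*

*Proof.* The first two inequalities of part 1 follow from Lemma 5. Lemma 2 and (14) give $\operatorname{dist}(u,\mathcal S)\le3\epsilon/\sigma+19H\epsilon\le76H\epsilon$. Part 3 follows from $\rho=\lambda\sigma$ and property 3 of Lemma 5.

Let $\sigma_j$ be the value of $\sigma$ at the end of stage $j$. The number of halvings is $\log_2(\sigma_0/\sigma_J)\le\Lambda$. So steps 1–3 make at most $2J+\Lambda\le3\Lambda$ calls, and Proposition 1 applies to each with $B=43$. The values of $1/\sigma$ over these calls in stage $j$ sum to at most $2/\sigma_j$. By Lemma 5,

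$$
\sum_{j=1}^J1/\sigma_j\le\min\{19HJ,\ 2R/\epsilon\}.
$$

This gives the bounds of parts 2 and 4 for steps 1–3.

The $i$-th call of step 4 has $B^2=O(2^i)$ and parameters $2^i\lambda$ and $2^{-i}\sigma$. The whole step therefore costs $O(4^h\lambda)$ Newton steps and $O\big(4^h((k+1)\lambda+s_{k+1}/\sigma)\big)$ CG iterations. Charge this evenly to the $4^h$ stages that triggered it. They all have the same $\sigma$, and no stage is charged twice. So both bounds change only by a constant factor. $\square$

The parameter $\lambda$ trades Newton steps for conditioning. At $\lambda=20\sqrt n$ the method has the iteration bound of a short-step method. For $\lambda\ge\kappa$, every scaled Newton system has condition number at most 20.

We now return to (1) and to the preconditioner that motivated [5, 6]. Split the rows of $A$ into block rows and linking rows, and partition (3) accordingly. The preconditioner of [4] is a truncated power series in

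$$
F=N_{22}^{-1}N_{12}^TN_{11}^{-1}N_{12},
$$

and its quality depends on how far the spectral radius of $F$ is from 1.

**Corollary 1.** *Apply the algorithm with $\lambda=20\sqrt n$ to a linear program (1) that has an optimal solution. The first $J$ stages take $O(\sqrt n\,\Lambda)$ Newton steps and $O(\sqrt n\,\Lambda+\kappa J)$ products with $A$ and $A^T$. In every step of the infinite run, $N$ has condition number at most $1+\kappa^2/n$, and $F$ has spectral radius at most $\kappa^2/(n+\kappa^2)$.*

*Proof.* The counts are those of Theorem 1. Since $\Theta\preceq I/(\sigma+\rho)$ and $\|A\|/\rho\le\kappa/\sqrt n$,

$$
(\sigma+\rho)I\preceq N\preceq(\sigma+\rho)(1+\kappa^2/n)I .
$$

The lower bound passes to the Schur complement $N_{22}-N_{12}^TN_{11}^{-1}N_{12}$, and the upper bound passes to $N_{22}$. So the eigenvalues of $I-F$ lie in $[(1+\kappa^2/n)^{-1},1]$. $\square$

The term $\kappa J$ cannot be improved in high dimension. This is Nemirovsky's lower bound for linear equations [16]. We give the argument in the form needed for (1).

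**Proposition 2.** *Let $\kappa\ge2$, $t\ge0$ and $n\ge2t+6$. Take $x^0=4\kappa e$, $y^0=0$, $\mu_0=1/n$ and $\sigma_0=2$. Consider a deterministic algorithm that is given $b$ and $c$, accesses $A$ only through $t$ products with $A$ or $A^T$, and returns $x$. There is a solvable problem (1) with $\|A\|=\|Ax^0-b\|=1$, satisfying (14) with $H=\kappa$, on which $\|Ax-b\|\ge\exp(-4(t+2)/\kappa)$.*

*Proof.* Let $l=t+2$. Let $\omega_0,\dots,\omega_l$ be the extremal points of the Chebyshev polynomial of degree $l$ on $[\kappa^{-2},1]$, and let $\ell_i$ be their Lagrange polynomials. The signs of $\ell_i(0)$ alternate, so

$$
S:=\sum_i|\ell_i(0)|=T_l\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)\le\Big(\frac{\kappa+1}{\kappa-1}\Big)^l\le\exp(4l/\kappa).
$$

Take the Jacobi matrix of the probability measure with mass $|\ell_i(0)|/(2S)$ at each of $\pm\sqrt{\omega_i}$. Extend it by an identity block to a symmetric tridiagonal matrix $A_0$ of order $n$.

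Let $\pi$ be a polynomial of degree at most $2l$ with $\pi(0)=1$, and write its even part as $\psi(s^2)$. With $e_1$ the first unit vector,

$$
1=\sum_i\ell_i(0)\psi(\omega_i)\le S\Big(\sum_i\frac{|\ell_i(0)|}{S}\psi(\omega_i)^2\Big)^{1/2}\le S\,\|\pi(A_0)e_1\|. \tag{17}
$$

Set $A=VA_0V^T$, $b=Ax^0+e_1$ and $c=0$. The orthogonal matrix $V$ has first column $e_1$, and its other columns are chosen during the run. Consider in turn the $l$ vectors consisting of $x^0$, the $t$ queries, and $x-x^0$. When the $i$-th appears, choose column $2i$ so that this vector lies in the span of the first $2i$ columns, and then choose any admissible column $2i+1$. Since $A_0$ is tridiagonal, these columns determine the product of the vector with $A$.

At the end, $x-x^0$ lies in the span of $e_1,Ae_1,\dots,A^{2l-1}e_1$. So $b-Ax=\pi(A)e_1$ for a polynomial as above, and (17) gives the residual bound.

Finally, $\|A\|=1$ and $\|A^{-1}\|=\kappa$. The only solution is $u^*=(x^0+A^{-1}e_1,0)$, and $R\le\kappa$. On the ball in (14) we have $x>0$, so $\mathcal T(u)=\{M(u-u^*)\}$ there. Hence (14) holds with $H=\kappa$. $\square$

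Thus, when $n$ is large enough, any deterministic matrix-free method needs $\Omega(\kappa)$ products per digit of accuracy. If it takes $O(\lambda)$ Newton steps per digit, it must spend $\Omega(\kappa/\lambda)$ products on an average step. Theorem 1 attains this for all $20\sqrt n\le\lambda\le\kappa$, apart from the start-up term $\lambda(\Lambda-J)$, which does not depend on $\epsilon$.

## 5. Convergence of the regularized path-following method

Once $\sigma$ has settled, our bound on the residual $v$ is of order $\sqrt\mu$. The arguments for strict complementarity in [6, 13] use a residual that is $O(\mu)$ or zero, so they do not apply directly. We use the same basic inequality (6) at the iterates produced by step 4, where the residual turns out to be $o(\sqrt\mu)$.

A solution of (4) is *maximally complementary* if each component of $(x,z)$ that vanishes at it vanishes at every solution.

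**Theorem 2.** *Under the assumptions of Theorem 1, the whole sequence of Newton iterates converges to a maximally complementary solution of (4). For a linear program, this solution is strictly complementary.*

*Proof.* In this proof, constants may depend on the problem and on the initial parameters. By Lemma 5, $\sigma$ is halved finitely often. We consider only the stages after the last halving. Step 4 is then executed infinitely often. Let $j_h$ be the stage in which it is executed with counter $h$. We have $j_h\ge4^h$ and $j_{h+1}\ge j_h+4^{h+1}$.

We first show that the anchors converge. Step 2 of stage $j$ moves $a$ by $O(\epsilon_j)$. Step 4 moves it by

$$
u-a+v/\sigma=2^h(p-v)/\sigma+v/\sigma,
$$

where $p$ is the residual of its last call. This has norm $O(2^h\epsilon_{j_h})$. For $h'>h$ we have $2^{h'}\epsilon_{j_{h'}}\le2^{h'-4^{h'}}\epsilon_{j_h}$. So the total movement of $a$ after stage $j_h$ is $O(\epsilon_{j_h})$, and $a$ converges to a point $u^\infty$.

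Let $(u,z)$ be the iterate at the end of stage $j_h$, and put $\epsilon=\epsilon_{j_h}$. At that time $u=a-v/\sigma$, $Ez=Mu+q-v$ and $\|v\|\le16\epsilon$. Hence there is $z^\infty$ with $Ez^\infty=Mu^\infty+q$ and

$$
\|u-u^\infty\|+\|z-z^\infty\|=O(\epsilon). \tag{18}
$$

Since $(x,z)>0$ and $x^Tz\to0$, the pair $(u^\infty,z^\infty)$ solves (4).

Next consider any Newton iterate of stage $j$, in a call with weight $\sigma'\le\sigma$. By Proposition 1 and Lemma 5, it has $\|p\|=O(\epsilon_j)$ and $\sigma'x^Tz=O(\epsilon_j^2)$. Inequality (5) and Lemma 1 give

$$
\|u-u^\infty\|\le\|a-u^\infty\|+O(\epsilon_j/\sigma'),\qquad \|v\|\le\sigma\|a-u^\infty\|+O(\epsilon_j).
$$

Either $\sigma'=\sigma$, or $\sigma'\ge2^{-h}\sigma$ with $j\ge4^h$. In both cases $\epsilon_j/\sigma'\le\sqrt j\,\epsilon_j/\sigma\to0$. So the whole sequence converges to $(u^\infty,z^\infty)$.

It remains to prove maximal complementarity. Again let $\epsilon=\epsilon_{j_h}$, and let $a$ be the anchor on entry to step 4 of stage $j_h$. Since $\varphi(a,\sigma)\le13\epsilon$, inequality (14) gives

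$$
\operatorname{dist}(a,\mathcal S)\le13(1/\sigma+H)\epsilon .
$$

By Lemmas 1 and 2, the last call of this step ends with

$$
\|v\|\le2^{-h}\sigma\operatorname{dist}(a,\mathcal S)+3\cdot2^{-h/2}\epsilon=o(\epsilon)\qquad(h\to\infty).
$$

Let $(u',z')$ be any fixed solution of (4). At these iterates, (6) yields

$$
z^Tx'+x^Tz'\le x^Tz+v^T(u-u')=o(\epsilon). \tag{19}
$$

On the other hand, $x_iz_i\ge\mu/2=\epsilon^2/(2n\sigma)$ for every $i$. If $x_i^\infty=0$, then $x_i=O(\epsilon)$ by (18), so $z_i=\Omega(\epsilon)$. All terms on the left of (19) are nonnegative, and therefore $x_i'=0$. In the same way, $z_i^\infty=0$ implies $z_i'=0$. The limit is thus maximally complementary.

For a linear program, the Goldman–Tucker theorem [22] provides a solution with $x'+z'>0$. Hence $x^\infty+z^\infty>0$. $\square$

In particular, for a linear program the comparison of $x_i$ with $z_i$ identifies the optimal partition at all sufficiently late iterates, while the conditioning bound of Corollary 1 continues to hold.
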